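# Asymptotic speed limits of super-relaxation in a space-time-quantized ensemble of energy loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermostatically controlled loads (TCL) that have served a demand response request are left synchronized, and their total consumption oscillates. Feeding the measured consumption back into the switching rates accelerates its decay, an effect known as super-relaxation. We determine how far this effect can be pushed in the quantized model of Luchnikov, Métivier, Ouerdane and Chertkov. The loads are identical, heat and cool equally fast, and have $n$ temperature cells. We let $n$ grow while fixing the number $n_{\rm out}\ge6$ of out-of-comfort cells, the base switching rate and the diffusion $0<\epsilon<1/8$. Decay rates are per time step and refer to the linearized dynamics. Among all smooth, time-invariant, non-destabilizing controllers that read the total consumption and store $m$ real numbers, the best rate is $(1+o(1))\frac{m}{2n}\log\frac nm$ when $m\to\infty$ and $m=o(n)$. Without memory, the best rate is $\frac{\nu\log n}{2n}+O(1/n)$, reached at an explicit gain. The integer $\nu$ equals 1 except at a finite, nonempty set of switching rates, where it is at least 2. If the gain is known only up to a fixed factor, the best guaranteed rate is $O(1/n)$ for $m=o(\sqrt n)$, and is asymptotic to an explicit multiple of $n^{-2/3}$ for unlimited memory.

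**Keywords:** demand response; thermostatically controlled loads; mean-field control; limits of feedback

## 1. Introduction

Grids with a large share of wind and solar generation need inexpensive flexibility. Air conditioners and heaters can supply it through demand response (DR), because a short shift of their cycles is barely noticed indoors. A common command, however, aligns these cycles. The resulting oscillations of consumption have been studied with statistical models for decades [1–3], and they must die out before the ensemble can be used again.

Randomized switching [4] and diversity of the loads [5] both shorten the wait. Métivier and Chertkov [6] made the switching rates depend on the instantaneous total consumption. They found that the consumption can then settle much faster than the distribution of the loads, and called this super-relaxation. Luchnikov, Métivier, Ouerdane and Chertkov [7] showed numerically that the effect survives noise and the quantization of time and temperature. They also found that excessive gain destabilizes the quantized ensemble.

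Both works study one family of memoryless rules. Controllers with an internal state are common elsewhere in the TCL literature [8,9], and memory at the aggregator needs no new hardware at the loads. This raises a question: how fast can the consumption be made to relax by an aggregator that stores $m$ numbers? We know of no earlier answer, even for $m=0$. The explicit solutions of such optimization problems in [10] require the characteristic polynomial to be free up to one affine constraint, whereas here it has about $n-m$ constraints.

We answer the question for the linearized model of [7], in the limit of a wide comfort zone with fixed, weak noise. The main result is a bound on the decay rate for every smooth, time-invariant, non-destabilizing controller with memory $m\le cn$. A construction matches it to leading order for $1\ll m\ll n$. We also find the best tuning of the rule of [7], and the limits that apply when the gain is uncertain.

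The construction uses known ideas: impedance matching, familiar from the damped string [11], high-order absorbing boundary conditions [12], and internal model control [13]. The effect of small diffusion on one particular deadbeat transport loop was studied in [14]. For uncertain gains we use the conformal mapping method of Tannenbaum and Khargonekar [15,16]. The main new step is a proof that every fast controller must act as an absorbing boundary, together with a sharp bound on how well it can absorb. Its classical ingredients are the observation behind Turán's inequality [17] and the sign argument used in Padé approximation of Markov functions.

Section 2 sets up the model and its linear analysis. Section 3 states and discusses the results, and Section 4 concludes. The proofs are given in the Appendices.

## 2. Problem formulation

### 2.1. Quantized TCL model

We index the states of the model of [7] by $j\in\mathbb Z/2n\mathbb Z$. The states $1-n,\dots,0$ are on, in order of decreasing temperature, and $1,\dots,n$ are off. The states $j$ and $1-j$ have the same temperature. In one time step a load moves from $j$ to $j$, $j+1$ or $j+2$ with probabilities $\epsilon$, $1-2\epsilon$ and $\epsilon$.

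Random switching takes place in the $K=n_{\rm out}/2-1$ cells before each turning point. At $j=-i$, for $1\le i\le K$, a part $q_\downarrow(t)$ of the one-step probability is reassigned to the jump $-i\to i+1$. In the same way, the jump $n-i\to n+i+1$ has probability $q_\uparrow(t)$. Without feedback, $q_\downarrow=q_\uparrow=r$.

Throughout the article we fix
$$K\ge2,\qquad 0<\epsilon<\tfrac18,\qquad 0<r<1-2\epsilon,\tag{1}$$
put $s=1-2\epsilon-r$, and take $n$ large. The values $K=8$ and $\epsilon=0.05$ used in [7] satisfy (1). The letters $c,C$ denote positive constants that depend only on $K,\epsilon,r$ and may change from line to line.

Let $\rho_j(t)$ be the distribution of the loads and $N_\uparrow(t)$ the fraction that are on. The uncontrolled chain is irreducible and aperiodic. Its steady state is therefore invariant under $j\to j+n$, and $N_\uparrow^{\rm(st)}=1/2$. Appendix A shows that
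$$\rho^{\rm(st)}_{-i}=J\,(\pi_i+O(7^{-n}))\quad(1\le i\le K),\qquad J=\tfrac1{2n}+O(n^{-2}).\tag{2}$$
Here $J$ is the stationary flux through the comfort zone, and
$$\pi_{K+1}=\pi_K=1,\qquad(1-\epsilon)\pi_i=s\pi_{i+1}+\epsilon\pi_{i+2}\quad(i<K).\tag{3}$$

### 2.2. Mean-field control with memory

A *controller with memory $m$* keeps a vector $w(t)\in\mathbb R^m$ and applies a rule
$$\big(w(t+1),\,q_\downarrow(t),\,q_\uparrow(t)\big)=\mathcal F\big(w(t),N_\uparrow(t)\big).$$
We require that $\mathcal F(0,1/2)=(0,r,r)$ and that $\mathcal F$ be continuously differentiable near this point. The steady state, and hence the stationary comfort, is then unchanged. Otherwise $\mathcal F$ is arbitrary and may depend on all the parameters, including $n$.

The class contains rules based on $m$ past meter readings, as well as filters and observers of order $m$. The rule of [7] has $m=0$. Near the steady state it is
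$$q_\downarrow=r(2N_\uparrow)^\alpha,\qquad q_\uparrow=r\big(2(1-N_\uparrow)\big)^\alpha.\tag{4}$$

### 2.3. Linear analysis of the consumption

Set $u=N_\uparrow-1/2$, $v=q_\downarrow-q_\uparrow$ and $\bar q=(q_\downarrow+q_\uparrow)/2$. Split the distribution into $y_j=\rho_j-\rho_{j+n}$ and $\bar\rho_j=(\rho_j+\rho_{j+n})/2$. Let $(Sy)_j=y_{j-1}$, let $e_j$ be the vector equal to $1$ at $j$ and $-1$ at $j+n$, and write
$$p(\sigma)=\epsilon+(1-2\epsilon)\sigma+\epsilon\sigma^2.$$
The master equation gives, exactly,
$$y(t+1)=p(S)y+\sum_{i=1}^K(\bar q\,y_{-i}+v\bar\rho_{-i})(e_{i+1}-e_{1-i}),\qquad u=\frac12\sum_{j=1-n}^0y_j.\tag{5}$$

Linearization replaces $\bar q$ by $r$ and $\bar\rho$ by $\rho^{\rm(st)}$. Perturbations of $\bar\rho$ then have no effect on $u$, and feedback does not move their eigenvalues. They belong to the ghost family of [7].

A controller is *admissible* if the linearized closed loop has no eigenvalue of modulus greater than 1. Its *consumption rate* $\lambda\ge0$ is the supremum of all $\mu$ such that, in the linearized dynamics, $e^{\mu t}u(t)$ is bounded for every initial perturbation of $\rho$, with $w(0)=0$. Define
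$$\lambda^*(n,m)=\sup\{\lambda:\ \text{admissible controllers with memory }m\}.$$

Let $P$ be the $n\times n$ matrix of the linearized Eq. (5) at $v=0$, and let $D(z)=\det(z-P)$. In $z$-transforms, the ensemble and the controller are described by
$$u=-G(z)\,Jv,\quad G=\frac ED,\qquad\qquad Jv=\kappa(z)\,u,\quad\kappa=\frac YX.$$
The polynomial $E$ has degree $n-1$, since $v$ affects $u$ after one step. The real polynomials $X,Y$ are coprime, $X$ is monic, and $\deg Y\le\deg X\le m$. Every such $\kappa$ is realized by a minimal linear filter with $q_{\downarrow,\uparrow}=r\pm v/2$, clipped to $[0,1-2\epsilon]$. Rule (4) has the constant gain $\kappa=4\alpha rJ$.

The characteristic polynomial of the loop is
$$\chi=XD+YE.$$
Feedback multiplies the free response of $u$, whose denominator is $D$, by $1/(1+G\kappa)=XD/\chi$. Two facts follow.

- **(F1)** If all zeros of $\chi$ lie in $|z|\le e^{-\mu}$, with $\mu\ge0$, then the minimal realization is admissible and $\lambda\ge\mu$.
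- **(F2)** For an admissible controller, all zeros of $\chi$ lie in $|z|\le1$, and $G/(1+G\kappa)=XE/\chi$ has no pole in $|z|>e^{-\lambda}$.

For the last assertion, take $y(0)$ proportional to the vector that multiplies $v$ in Eq. (5).

### 2.4. Reflection at the turning points

Inside the comfort zone, the wave $y_j(t)=z^t\xi^{-j}$ solves Eq. (5) when $p(\xi)=z$. We use the root
$$\xi(z)=\frac{\sqrt{1-4\epsilon+4\epsilon z}-(1-2\epsilon)}{2\epsilon},\qquad\xi(1)=1.$$
It is analytic off the cut $(-\infty,z_b]$, where $z_b=1-1/(4\epsilon)<-1$. Fix $R\in(1,|z_b|)$ and let $\mathcal A=\{1/2\le|z|\le R\}$.

Put $\Delta(\sigma)=z-\epsilon-s\sigma-\epsilon\sigma^2$, and define $\tau_i(z)$ and $\varphi_i(z)$ by
$$\sum_{i\ge1}\tau_i\sigma^i=\frac{\sigma}{(1-\sigma)\Delta(\sigma)},\qquad
\sum_{i\ge1}\varphi_i\sigma^i=\frac{\sigma(\xi+1)(1-2\epsilon+\epsilon\xi+\epsilon\sigma)}{p'(\xi)(1-\sigma\xi)\Delta(\sigma)}.\tag{6}$$
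The switching zone enters through four functions, with sums over $1\le i\le K$:
$$g=\sum\pi_i\tau_i,\quad b=\sum\pi_i\varphi_i,\quad f=1+r(\xi-1)\sum\tau_i\xi^i,\quad M=1+r(\xi-1)\sum\varphi_i\xi^i.\tag{7}$$
They do not depend on $n$, are rational in $\xi$, and are analytic on $\mathcal A$. At $z=1$ we have $f=M=1$ and $b>0$. Also, $(z-\epsilon)^Kg$ is a polynomial in $z$ of degree $K-1$.

For a given controller define
$$A=(z-\epsilon)^K(X+Yg),\qquad Z=(z-\epsilon)^KY,\qquad B=AM-Zfb.$$
Then $A$ is a real monic polynomial of degree $\deg X+K$.

**Lemma 1.** *Uniformly on $\mathcal A$,*
$$\frac D{(z-\epsilon)^n}=1+M\xi^{-n}+O(3^{-n}),\qquad\frac E{(z-\epsilon)^n}=g+(gM-fb)\xi^{-n}+O(3^{-n}).\tag{8}$$
*Consequently, uniformly over all controllers,*
$$F:=\frac\chi{(z-\epsilon)^{n-K}}=A+B\xi^{-n}+O(3^{-n})\,(|A|+|Z|).\tag{9}$$

The proof is in Appendix A. The ratio $\Gamma=B/A$ is the reflection coefficient of a controlled turning point. A density wave is multiplied by $\xi^{-n}$ as it crosses the comfort zone and by $\Gamma$ as it turns around.

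## 3. Results and discussion

Assumption (1) is in force in all statements. For comparison, the uncontrolled ensemble has $\lambda\sim\epsilon\pi^2/n^2$, by Eq. (E.1).

### 3.1. Fastest super-relaxation with a given memory

**Theorem 1.** *There are $c,C>0$ such that, for all $1\le m\le cn$,*
$$\left|\,n\lambda^*(n,m)-\frac m2\log\frac nm\,\right|\le C\,(m+\log n).$$
*In particular, $\lambda^*(n,m)\sim\frac m{2n}\log\frac nm$ when $m\to\infty$ and $m=o(n)$.*

The proof is in Appendices B and C. The mechanism is as follows. Diffusion damps a wave of frequency $\omega$ by about $e^{-\epsilon n\omega^2}$ per crossing, so only slow waves need to be absorbed. A controller with memory $m$ can give $\Gamma$ a zero of order about $m$ at $\omega=0$. The worst wave then survives a half-cycle with the factor
$$\max_\omega\,|\omega|^me^{-\epsilon n\omega^2}=(m/n)^{m/2}e^{O(m)}.$$

The controller has $2m+1$ adjustable coefficients, so a count of parameters suggests that the exponent could be doubled. Theorem 1 shows that stability forbids this. Its bound also covers controllers with very large gains, controllers that are unstable in isolation, and controllers that hide slow modes from the meter.

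### 3.2. Best tuning of the memoryless rule

Define
$$W=\frac{fb}M-g,\qquad\kappa_*=\frac1{W(1)}=\frac1{b(1)-g(1)},$$
and let $\nu$ be the order of the zero of $W-W(1)$ at $z=1$.

**Theorem 2.** *We have $0<\kappa_*<\infty$ and $1\le\nu<\infty$.*

*(a) For large $n$, every admissible constant gain $\kappa$ satisfies*
$$n\lambda\le-\log\left(\frac{|\kappa-\kappa_*|}{1+|\kappa|}+n^{-\nu/2}\right)+C.$$
*All gains in a fixed neighborhood of $\kappa_*$ are admissible and satisfy the reverse inequality with $-C$ in place of $C$. Hence*
$$\lambda^*(n,0)=\frac{\nu\log n}{2n}+O(1/n),$$
*and rule (4) achieves this with $\alpha=\kappa_*/(4rJ)=\kappa_*n/(2r)+O(1)$.*

*(b) For each $K$ and $\epsilon$, the set of $r\in(0,1-2\epsilon)$ with $\nu\ge2$ is finite and nonempty.*

The proof is in Appendix D. The optimal gain is an impedance match, $\Gamma(1)=0$. At the exceptional switching rates, $\Gamma'(1)$ vanishes too, and the leading term of the rate at least doubles without any memory. For example, for $K=2$ and $\epsilon\to0$ the condition $W'(1)=0$ becomes $4s^3+6s^2-7s-2=0$, which gives $r\approx0.063$.

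### 3.3. Influence of an uncertain gain

The designs above need accurate calibration. Suppose instead that the actual feedback is $\theta\kappa(z)$, with an unknown constant $\theta\in[1,\Theta]$. Among controllers with memory $m$ that are admissible for all such $\theta$, let $\lambda^\Theta(n,m)$ be the supremum of $\inf_\theta\lambda$.

Put $\vartheta=W(1)/g(1)$, which lies in $(0,1)$ by Appendix D. Let $x_0\in(0,\vartheta)$ solve
$$\operatorname{artanh}x_0+\operatorname{artanh}(x_0/\vartheta)=\tfrac12\log\Theta.$$

**Theorem 3.** *Fix $\Theta>1$ and let $n\to\infty$.*

*(a) With unlimited memory,*
$$\sup_m\lambda^\Theta(n,m)\sim\left(\frac{3\pi\sqrt\epsilon}{2n}\,\log\frac{\sqrt\Theta+1}{\sqrt\Theta-1}\right)^{2/3}.$$

*(b) If $m=o(\sqrt n)$, then $\limsup n\lambda^\Theta(n,m)\le\log(2/x_0)$. If $\Theta$ is sufficiently close to 1, then $\liminf n\lambda^\Theta(n,0)\ge\log(1/x_0)$.*

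The proof is in Appendix E. Under a small fixed gain uncertainty, the rule of [7] is thus nearly optimal among controllers with memory $o(\sqrt n)$. Asymptotically, none of them improves its attenuation per half-cycle by more than a factor of two.

### 3.4. Remark on the nonlinear dynamics

The rates guaranteed by the constructions in Theorems 1 and 2 persist for small finite perturbations. In those constructions all zeros of $\chi$ lie in $|z|<e^{-\mu}$ with $\mu>0$, so the steady state is locally attracting. Along a trajectory converging to it, Eq. (5) and the controller form a homogeneous linear recursion for $(y,w)$ whose matrix tends to the linearized one. Hence $u(t)=O(e^{-\mu t})$. The allowed size of the perturbation depends on $n$ and $m$.

## 4. Conclusions and path forward

For the linearized model under assumption (1), with $n$ large, we have shown the following.

- With an exactly known gain and memory $1\ll m\ll n$, the best consumption rate is asymptotic to $\frac m{2n}\log\frac nm$.
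- The best memoryless rate is asymptotic to $\frac{\log n}{2n}$, except at finitely many switching rates, where the leading term at least doubles.
- A fixed gain uncertainty limits the guaranteed rate to $O(1/n)$ for memory $o(\sqrt n)$, and to $O(n^{-2/3})$ for any memory.

The constants in the error terms have not been estimated, so the results make no numerical prediction for a grid as coarse as $n=30$. They also do not address time-varying controllers, measurement noise, or loads with unequal heating and cooling speeds. A natural next problem is the guaranteed rate when $m$ exceeds $\sqrt n$, between the two regimes of Theorem 3.

## Appendix A. Steady state and characteristic polynomial

**Steady state.** For $K\le j\le n-K$, the stationary equation gives
$$\rho_j^{\rm(st)}=J+J'\left(-\frac\epsilon{1-\epsilon}\right)^{j-K}.$$
Nonnegativity at $j=K$ and $j=K+1$ implies $|J'|\le J/\epsilon$. Since $\epsilon/(1-\epsilon)<1/7$, the values at $-K-1$ and $-K$ are $J(1+O(7^{-n}))$. The stationary equation at the following on states is recursion (3). All remaining values are $O(J)$, so normalization gives $2nJ+O(J)=1$. This proves Eq. (2).

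We have $\pi_{K-1}<\pi_K=\pi_{K+1}$, and successive differences obey recursion (3). Therefore $0<\pi_1\le\dots\le\pi_K$.

**The two roots.** Let $\tilde\xi$ be the other root of $p(\sigma)=z$. On $\mathcal A$,
$$|\tilde\xi|\ge\frac{1-2\epsilon}{2\epsilon}>3,\qquad|\xi\tilde\xi|=\frac{|z-\epsilon|}\epsilon>3,\qquad|\xi|>\frac37.$$
The last bound follows from $|z|\le p(|\xi|)$. That inequality and its equality case also give $|\xi|>1$ when $|z|\ge1$ and $z\ne1$. Near $z=1$,
$$\log\xi=\log z-\epsilon(\log z)^2+O(|z-1|^3).\tag{A.1}$$
Using compactness away from $z=1$, we obtain, for $z=e^{-\mu+i\omega}$ with $0\le\mu\le c$ and $|\omega|\le\pi$,
$$|\xi|^{-n}\le\exp(n\mu+Cn\mu^2-cn\omega^2).\tag{A.2}$$

**Proof of Lemma 1.** Let $\sum_\xi$ denote summation over both roots, and put $\eta=1/(1+\xi^n)$ for each root. Since $S^n=-1$,
$$\det(z-p(S))=(z-\epsilon)^n(1+\xi^{-n})(1+\tilde\xi^{-n}),\qquad(z-p(S))^{-1}=\sum_\xi\frac{(\xi-S)^{-1}}{p'(\xi)}.$$
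For $-n\le l<n$, the component of $(\xi-S)^{-1}e_j$ at $j+l$ is $(\mathbf 1_{l\ge0}-\eta)\xi^{-1-l}$.

Let $a_l=\sum_\xi\xi^{-1-l}/p'(\xi)$ be the Taylor coefficients of $1/(z-p(\sigma))$. For $1\le i,k\le K$ put
$$T_{ik}=\mathbf 1_{k>i}\,a_{k-i-1},\quad\ell_k=\sum_{l=0}^{k-1}a_l,\quad x_i=(\xi-1)\xi^i,\quad\beta_k=\frac{\xi^k-\xi^{-k}}{(\xi-1)p'(\xi)}.$$
Write $\hat\pi_k=\rho^{\rm(st)}_{-k}/J$ and $\delta_k=ry_{-k}+Jv\hat\pi_k$. Apply the resolvent to $\sum_k\delta_k(e_{k+1}-e_{1-k})$, read off $y_{-i}$, and sum the geometric series for $u$. The result is
$$\mathsf N\delta=Jv\,\hat\pi,\qquad u=-\Big(\ell-\sum_\xi\eta\beta\Big)^{\!\top}\delta,\qquad\mathsf N=I+rT+r\sum_\xi\eta\,x\beta^\top.$$
Sylvester's determinant identity and the Schur complement formula give
$$D=\det(z-p(S))\det\mathsf N,\qquad E=\det(z-p(S))\det\begin{pmatrix}\mathsf N&\hat\pi\\-(\ell-\sum_\xi\eta\beta)^\top&0\end{pmatrix}.$$

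Each $\eta$ enters each matrix through a term of rank one, so both determinants are affine in each $\eta$. Hence $D/(z-\epsilon)^n$ and $E/(z-\epsilon)^n$ are combinations of $1$, $\xi^{-n}$, $\tilde\xi^{-n}$ and $(\xi\tilde\xi)^{-n}$ with bounded coefficients. The last two terms are $O(3^{-n})$, and dropping them amounts to setting $\eta=0$ for the root $\tilde\xi$. Replacing $\hat\pi$ by $\pi$ costs $O(7^{-n}(7/3)^n)=O(3^{-n})$.

Now $\det(I+rT)=1$, and $(I+rT^\top)^{-1}$ multiplies generating functions by $(z-p(\sigma))/\Delta(\sigma)$. Since $z-p(\sigma)=(\xi-\sigma)(1-2\epsilon+\epsilon\xi+\epsilon\sigma)$, it maps $\ell$ to $\tau$ and $\beta$ to $\varphi$. By the Sherman–Morrison formula, the two determinants become
$$1+\eta(M-1)\qquad\text{and}\qquad\big(1+\eta(M-1)\big)g-\eta fb.$$
Multiplication by $1+\xi^{-n}$ gives Eq. (8). Equation (9) follows because $(z-\epsilon)^KX=A-Zg$. ∎

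## Appendix B. Fast decay requires weak reflection

Fix a small closed disc $\mathcal U\subset\mathcal A$ centered at 1, on which $Mfb\ne0$ and $|\xi|\le3/2$. There $|Z|\le C(|A|+|B|)$, so Eq. (9) becomes
$$F\xi^n=A\xi^n+B+O(2^{-n})\,(|A\xi^n|+|B|).\tag{B.1}$$
For large $n$, the polynomials $D$ and $E$ have no common zero in $\mathcal U$. Indeed, at a zero of $D$, Eq. (8) gives $E/(z-\epsilon)^n=fb/M+O(3^{-n})$.

Put $d=m+K$ and $h=\sqrt{d/n}$. Let $\|\cdot\|$ denote the maximum modulus on the disc $\Omega=\{|z-1|\le3h\}$.

**Lemma 2.** *If $h\le c$, every admissible controller with memory $m$ satisfies*
$$\|B\|\le e^{Cd-n\min(\lambda,h)}\,\|A\|.$$

*Proof. Step 1: few modes can be hidden.* Let $\chi_0$ be the monic factor of $\chi$ formed by its zeros in $\mathcal U\cap\{|z|>e^{-\lambda}\}$. By (F2), $\chi_0$ divides $XE$. It therefore divides $X^2D=X\chi-YXE$.

Suppose that $D$ vanished at a zero of $\chi_0$. Then $E\ne0$ there, so $\chi=0$ would give $Y=0$, and $XE=0$ would give $X=0$. This contradicts coprimality. Thus $\chi_0$ divides $X^2$. In particular, $\deg\chi_0\le2m$ and $\deg(\chi/\chi_0)\ge n-m$.

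*Step 2: the other zeros force radial growth.* Let $z\in\Omega$ with $|z|>e^{-\lambda}$. Each zero $a$ of $\chi/\chi_0$ either has $|a|<|z|$, or lies outside $\mathcal U$ and has $|a|\le1$. In both cases
$$\operatorname{Re}\frac z{z-a}=\frac12+\frac{|z|^2-|a|^2}{2|z-a|^2}\ge\frac12-Ch.$$
Since $z-\epsilon=\xi(1-2\epsilon+\epsilon\xi)$, we have
$$\Psi:=\frac{F\xi^n}{\chi_0}=\frac\chi{\chi_0}\cdot\frac{(z-\epsilon)^K}{(1-2\epsilon+\epsilon\xi)^n}.$$
The logarithmic derivative of $1-2\epsilon+\epsilon\xi$ at $z=1$ is $\epsilon/(1-\epsilon)<1/7$. For small $h$, therefore,
$$\operatorname{Re}\frac{z\Psi'}\Psi\ge(n-m)\left(\tfrac12-Ch\right)-n\left(\tfrac17+Ch\right)\ge\frac n5.\tag{B.2}$$

*Step 3: choice of a ray.* Put $\mu=\min(\lambda,h)$ and
$$z_1=e^{-\mu+i\omega},\qquad z_2=z_1e^{C_0d/n},\qquad|\omega|\le h,$$
with $C_0$ to be fixed below. If $h$ is small and $C_0h\le1$, the segment $[z_1,z_2]$ lies in $\Omega$. We claim that for some $\omega$,
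$$|B(z_1)|\ge e^{-C_1d}\|B\|,\qquad|\chi_0(z_2)|\ge e^{-C_1d}\|\chi_0\|,\tag{B.3}$$
where $C_1$ does not depend on $C_0$. We may assume $B\not\equiv0$.

Consider a curve $\zeta(\omega)$ in a compact set of diameter at most $Ch$, with $|\zeta(\omega)-\zeta(\omega')|\ge c|\omega-\omega'|$. For any $a$, let $\omega_0$ minimize $|\zeta(\omega)-a|$. Then $|\zeta(\omega)-a|\ge\frac c2|\omega-\omega_0|$. The ratio of the maximum of $|\zeta-a|$ on the set to $|\zeta(\omega)-a|$ thus lies between $1$ and $1+Ch/|\omega-\omega_0|$. Its logarithm is nonnegative and has bounded mean over $[-h,h]$.

Apply this to each linear factor of $\chi_0$. Apply it also to $B$, which becomes a polynomial in $\xi$ of degree at most $2d+C$ after multiplication by a fixed polynomial in $\xi$ that does not vanish on $\mathcal U$. The sum of all the logarithms has mean at most $Cd$. Any $\omega$ at which the sum does not exceed its mean satisfies (B.3).

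*Step 4: conclusion.* By (A.1), $|\xi^n|\le e^{-n\mu+(C_0+C_2)d}$ at $z_1$ and $z_2$, for a constant $C_2$. Suppose that
$$\|B\|>4e^{-n\mu+(C_0+C_1+C_2)d}\|A\|.$$
Then (B.1) and (B.3) give $|F\xi^n|\ge\frac12e^{-C_1d}\|B\|$ at $z_1$, and $|F\xi^n|\le2\|B\|$ at $z_2$. Hence $|\Psi(z_2)/\Psi(z_1)|\le4e^{2C_1d}$.

Integrating (B.2) along the ray shows that the same ratio is at least $e^{C_0d/5}$. For $C_0=10C_1+10$ this is a contradiction. ∎

## Appendix C. Proof of Theorem 1

Let $H=M/(fb)$, so that $B=fb\,(AH-Z)$.

### C.1. Construction of the controller

We use the following criterion, for small $\mu\ge0$.

**(R)** If all zeros of $A$ lie in $|z|<e^{-\mu}$ and $|F/A-1|<1$ on $|z|=e^{-\mu}$, then the controller is admissible and $\lambda\ge\mu$.

Indeed, $F$ then has winding number $\deg A$ on that circle. So $\chi$ has $\deg A+n-K=\deg\chi$ zeros inside it, and (F1) applies.

For $m<K$, the required lower bound follows from $\lambda^*\ge0$. For $m\ge K$ put $k=m-K+1$. Let $Q$ be the Taylor polynomial of $H$ of degree $k-1$ in the variable $1-1/z$. Cauchy's estimates near $z=1$, and the trivial bound elsewhere, give
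$$|Q|\le C^k,\qquad|M-fbQ|\le(C|z-1|)^k\qquad\text{on }\mathcal A.$$
Choose
$$\kappa=\frac Q{1-gQ}.$$
Multiplying numerator and denominator by $z^{k-1}(z-\epsilon)^K$ shows that $\deg X\le m$ and that $A$ divides $z^{k-1}(z-\epsilon)^{2K}$. Moreover, $Z/A=Q$ and $\Gamma=M-fbQ$.

If $0\le\mu\le\sqrt{k/n}\le c$, then Eqs. (9) and (A.2) give, on $|z|=e^{-\mu}$,
$$|F/A-1|\le C^k(\mu+|\omega|)^ke^{n\mu-cn\omega^2}+C^k3^{-n}\le C^k(k/n)^{k/2}e^{n\mu}+C^k3^{-n}.$$
Take $n\mu=\frac k2\log\frac nk-C'k$ with $C'$ large. When $k/n$ is small, this $\mu$ lies in $(0,\sqrt{k/n}]$ and the right side is less than 1. Criterion (R) gives
$$n\lambda^*(n,m)\ge\frac m2\log\frac nm-C(m+\log n).$$

### C.2. The bound for every controller

Take an admissible controller with memory $m\le cn$, and keep the notation of Appendix B.

*Step 1: the zeros of $A$ stay away from the cut.* Lemma 2 and the bound $|Z|\le C(|A|+|B|)$ give $\|Z\|\le C^d\|A\|$. Since $\deg Z\le d$, the maximum principle outside $\Omega$ yields
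$$|Z|\le(C/h)^d\|A\|\quad\text{on }\mathcal A.$$

Let $a_j$ be the zeros of $A$, and fix $R_1\in(1,R)$. The mean of $\log\big((2+x)/|\varrho-x|\big)$ over $\varrho\in[R_1,R]$ is bounded above uniformly in $x\ge0$. Hence some $\varrho\in[R_1,R]$ satisfies
$$\prod_j\big|\varrho-|a_j|\big|\ge c^d\prod_j(2+|a_j|)\ge c^d\|A\|.$$
On $|z|=\varrho$ we thus have $|A|\ge c^d\|A\|$, and also $|\xi|\ge1+c$. By Eq. (9),
$$|F/A-1|\le(1+c)^{-n}(C/h)^d<1,$$
because $d\log(C/h)=nh^2\log(C/h)$ and $h$ is small.

By (F2), the winding number of $F$ on this circle is $\deg\chi-(n-K)=\deg A$. So all zeros of $A$ lie in $|z|<R$. As $A$ is real and monic,
$$\|A\|\le C^d,\qquad\text{and on }(-\infty,z_b],\ A\text{ has constant sign and }|A|\ge c^d.\tag{C.1}$$

*Step 2: $H$ is not a rational function of $z$.* Regard all functions as rational in $\xi$, and let $\xi\to\infty$, so that $z\sim\epsilon\xi^2$. From Eq. (6),
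$$\tau_i=z^{-1}(1+O(\xi^{-2})),\qquad\varphi_i=\varphi_1\xi^{i-1}(1+O(\xi^{-2})),\qquad\varphi_1=\frac{\xi+1}{\xi p'(\xi)}.$$
Since $K\ge2$, it follows that, up to factors $1+O(\xi^{-2})$,
$$M\simeq r\varphi_1\xi^{2K}\Big(1-\frac1\xi\Big),\quad b\simeq\varphi_1\xi^{K-1}\Big(1+\frac{\pi_{K-1}}\xi\Big),\quad f\simeq\frac{r\xi^{K+1}}z\Big(1+\frac{\epsilon\,\mathbf 1_{K=2}}{r\xi}\Big).$$
Thus $H/z=1-c_0/\xi+O(\xi^{-2})$ with $c_0\ge1$. A rational function of $z$ that tends to 1 would be $1+O(\xi^{-2})$. Consequently
$$H=\frac{P_0+P_1\sqrt{z-z_b}}{P_2},$$
with fixed real polynomials $P_0,P_1,P_2$ in $z$, and $P_1P_2\not\equiv0$.

*Step 3: the reflection cannot be too weak.* Consider
$$V=\frac{P_1P_2B}{fb}=AP_1^2\sqrt{z-z_b}+P_1(AP_0-ZP_2).$$
Let $l=d+k_0$, where $k_0$ is a sufficiently large fixed integer. The polynomial term does not contribute to the $l$-th Taylor coefficient $V_l$ of $V$ at $z=1$. For the other term, deform the Cauchy contour onto the cut. This gives
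$$|V_l|=\frac1\pi\left|\int_{-\infty}^{z_b}\frac{A(x)P_1(x)^2\sqrt{z_b-x}}{(x-1)^{l+1}}\,dx\right|.$$
By (C.1), the integrand does not change sign. Restricting the integral to $[z_b-1,z_b]$ shows that $|V_l|\ge c^d$. Cauchy's estimate on $\Omega$ gives $|V_l|\le Ch^{-l}\|B\|$. Therefore
$$\|B\|\ge c^dh^{d+k_0}.$$

Together with Lemma 2 and (C.1), this yields
$$n\min(\lambda,h)\le(d+k_0)\log(1/h)+Cd.$$
For small $h$ the right side is less than $nh$, so the minimum equals $\lambda$. Substituting $h=\sqrt{(m+K)/n}$ gives $n\lambda\le\frac m2\log\frac nm+C(m+\log n)$. ∎

## Appendix D. Proof of Theorem 2

### D.1. Properties of the switching zone

By Eq. (6), $(z-\epsilon)\tau_i=1+s\tau_{i-1}+\epsilon\tau_{i-2}$, with $\tau_0=\tau_{-1}=0$. So the coefficient of $z^{-t-1}$ in $\tau_i$ is the probability that an uncontrolled load started at $1-i$ has not switched off by time $t$. Hence $g=\sum_{t\ge0}g_tz^{-t-1}$, where $g_0=\sum_{i=1}^K\pi_i$ and $g_0>g_1\ge g_2\ge\dots\to0$. We have
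$$(z-1)g=g_0-\sum_{t\ge1}(g_{t-1}-g_t)z^{-t},$$
$$(1-z^{-1})(1+\kappa g)=1-(1-\kappa g_0)z^{-1}-\kappa\sum_{t\ge1}(g_{t-1}-g_t)z^{-t-1}.$$
For $0\le\kappa<1/g_0$, the subtracted coefficients in each line are nonnegative and sum to the constant term, and the first of them is positive. Neither right side can therefore vanish for $|z|\ge1$, $z\ne1$. Since $g(1)>0$,
$$g\ne0\quad\text{and}\quad1+\kappa g\ne0\qquad\text{for }|z|\ge1,\ \ 0\le\kappa<1/g_0.\tag{D.1}$$

At $z=1$, the Taylor coefficients of $1/\Delta$ are positive and sum to $1/r$. So $\tau_i(1)$ increases with $i$. Also $\varphi_i(1)=2(1-\epsilon)\tau_i(1)+2\epsilon\tau_{i-1}(1)$, and hence
$$\tfrac74\,g(1)\le b(1)<2g(1).\tag{D.2}$$
In particular, $0<\vartheta<1$.

The numbers $\psi_i=\varphi_i(1)-\tau_i(1)$ satisfy
$$\sum_{i\ge1}\psi_i\sigma^i=\frac{\sigma(1-2\epsilon+2\epsilon\sigma)}{(1-\sigma)(1-\epsilon-s\sigma-\epsilon\sigma^2)}.\tag{D.3}$$
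They increase with $i$, and $\psi_1=1-\frac\epsilon{1-\epsilon}$, while $\psi_2>1+\frac\epsilon{1-\epsilon}$. Since $K\ge2$ and $\pi_1\le\pi_2$, we get $W(1)=\sum\pi_i\psi_i>g_0$. Thus
$$0<\kappa_*<1/g_0.\tag{D.4}$$
Finally, $W=1/H-g$ is not constant, by Step 2 of Appendix C.2. So $\nu$ is finite.

### D.2. Part (a)

For a constant gain,
$$A=(z-\epsilon)^K(1+\kappa g),\qquad B=(z-\epsilon)^KM(1-\kappa W).$$
Apply Lemma 2 with $h=\sqrt{K/n}$. We have $\|A\|\le C(1+|\kappa|)$. Cauchy's estimates for the Taylor coefficients of $1-\kappa W$ of orders $0$ and $\nu$ give $\|B\|\ge c(|\kappa-\kappa_*|+|\kappa|h^\nu)$. Since $\kappa_*>0$,
$$\frac{\|B\|}{\|A\|}\ge c\left(\frac{|\kappa-\kappa_*|}{1+|\kappa|}+h^\nu\right).$$
The resulting bound on $n\min(\lambda,h)$ is $O(\log n)$, which is less than $nh$. This proves the upper bound.

For $\kappa$ near $\kappa_*$, Eqs. (D.1) and (D.4) place the zeros of $A$ in $|z|\le1-c$. Near the unit circle, $|\Gamma|\le C(|\kappa-\kappa_*|+|z-1|^\nu)$. For $0\le\mu\le n^{-1/2}$, Eqs. (9) and (A.2) then give
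$$|F/A-1|\le C\big(|\kappa-\kappa_*|+n^{-\nu/2}\big)e^{n\mu}\qquad\text{on }|z|=e^{-\mu}.$$
For $\kappa$ close enough to $\kappa_*$ and $n$ large, some $\mu\in(0,n^{-1/2})$ makes the right side equal to $1/2$. Criterion (R) gives admissibility and the lower bound.

### D.3. Part (b)

We have $\nu\ge2$ exactly when $W'(1)=0$. By Eq. (7),
$$W'(1)=b'(1)-g'(1)-r\,b(1)\sum_{i=1}^K\psi_i,\tag{D.5}$$
which is a polynomial in $r$. It suffices to show that it is positive at $r=0$ and negative at $r=3/4<1-2\epsilon$.

At $r=0$ we have $f=M=\pi_i=1$, $\tau=\ell$ and $\varphi=\beta$. Since $p'(\tilde\xi)=-p'(\xi)$,
$$W=\frac1{p'(\xi)}\sum_{i=1}^K\left(\sum_{l=0}^{i-1}\xi^l+\sum_{l=1}^i\tilde\xi^{-l}\right).$$
With $a=\epsilon/(1-\epsilon)<1/7$, differentiation gives
$$W'(1)=\sum_{i=1}^K\left[\frac{i(i-1)}2-2\epsilon i+\sum_{l=1}^il(-a)^{l+1}-2\epsilon\sum_{l=1}^i(-a)^l\right].$$
Both alternating sums contribute positively, so $W'(1)>K(K+1)\big(\frac{K-1}6-\epsilon\big)>0$.

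For $0<r<1-2\epsilon$ we bound the three terms of (D.5) at $z=1$.

- Each $\varphi_i$ is a nonnegative combination of terms $(\xi+1)(1-2\epsilon+\epsilon\xi)^j\xi^l/\big(p'(\xi)(z-\epsilon)^k\big)$, with $j\in\{0,1\}$, $l\le K-1$ and $k\ge1$. Each term has logarithmic derivative at most $K-\frac32-2\epsilon$. Hence $b'\le(K-\frac32-2\epsilon)b$.
- Differentiation in $z$ multiplies the generating function of $\tau_i$ by $-1/\Delta$. As $\tau_i$ increases with $i$, this gives $-\tau_i'\le\tau_i/r$. By (D.2), $-g'\le4b/(7r)$.
- By (D.3), $r\psi_i=\Pr(\mathsf V<i)$ for a random variable $\mathsf V$ with generating function $r(1-2\epsilon+2\epsilon\sigma)/\Delta(\sigma)$. Its mean is $2\epsilon+(1-r)/r$. Hence $r\sum_{i\le K}\psi_i\ge K-2\epsilon-(1-r)/r$.

Adding these bounds gives $W'(1)\le\big(\frac{11}{7r}-\frac52\big)b(1)$, which is negative at $r=3/4$. ∎

## Appendix E. Proof of Theorem 3

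### E.1. Poles and zeros of the uncontrolled ensemble

The zeros of $D$ are eigenvalues of a stochastic matrix, so they lie in $|z|\le1$. Let $\mu=an^{-2/3}$ with $a>0$ fixed. By Eqs. (8) and (A.2), every zero with $|z|\ge e^{-\mu}$ is within $O(n^{-1/3})$ of 1.

In the variable $\zeta=\log\xi$, the equation $D=0$ near $z=1$ reads
$$\zeta-n^{-1}\log M+O(3^{-n})=(2k+1)\pi i/n,\qquad k\in\mathbb Z.$$
The left side is analytic and is a small perturbation of the identity on a fixed disc. So there is exactly one zero $z_k$ for each $|k|\le cn$, and it is simple. We have $\log M=M_1\zeta+O(\zeta^2)$ with $M_1$ real. Hence $\operatorname{Re}\zeta=O(|\zeta|^2/n)$ at these zeros, and (A.1) gives
$$\log|z_k|=-(1+o(1))\,\epsilon\,\big((2k+1)\pi/n\big)^2,\tag{E.1}$$
uniformly for $k=O(n^{2/3})$. These points are poles of $G$, by Appendix B. A Riemann sum now gives
$$\Pi(\mu):=\prod_{|z_k|>e^{-\mu}}\frac{e^{-\mu}}{|z_k|},\qquad-\log\Pi(\mu)\sim\frac n{2\pi}\int(\mu-\epsilon\omega^2)_+\,d\omega=\frac{2a^{3/2}}{3\pi\sqrt\epsilon}.\tag{E.2}$$

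For large $n$, all zeros of $E$ lie in $|z|<1$. To see this, note that $|gM-fb|/|g|=\vartheta<1$ at $z=1$. On the unit circle, $|\xi|\ge1$, and $\xi^{-n}$ is exponentially small away from 1. By Eq. (8), $E/(z-\epsilon)^n$ thus has the same winding number as $g$, which is $-1$ by (D.1). So all $n-1$ zeros of $E$ are inside the circle.

### E.2. Reduction to a bounded analytic function

We follow the method of [15,16]. Let $\mathcal O_\mu=\{|z|>e^{-\mu}\}\cup\{\infty\}$ and $L=G\kappa$, so that $L(\infty)=0$. Suppose that the rate is at least $\mu$ for every $\theta\in[1,\Theta]$. By (F2), $G/(1+\theta L)$ is analytic on $\mathcal O_\mu$ for all these $\theta$.

It follows that $L$ has a pole at each pole of $G$ in $\mathcal O_\mu$. Also, $L$ omits the segment $[-1,-1/\Theta]$ there. Otherwise, by the open mapping theorem, infinitely many points would be mapped into the segment, and one of them would not be a zero of $G$.

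Let $\Xi$ be the conformal map from the complement of this segment onto the unit disc, with inverse
$$\Xi^{-1}(w)=\frac{1-1/\Theta}4\left(w+\frac1w\right)-\frac{1+1/\Theta}2.$$
Then $\Xi(\infty)=0$ and $\Xi(0)=\gamma:=(\sqrt\Theta-1)/(\sqrt\Theta+1)$. The function $\Xi\circ L$ is analytic and bounded by 1 on $\mathcal O_\mu$. It vanishes at the poles of $G$ and equals $\gamma$ wherever $L=0$.

### E.3. Part (a)

Let $\mathcal B$ be the Blaschke product of $\mathcal O_\mu$ with simple zeros at the points $z_k\in\mathcal O_\mu$, normalized by $\mathcal B(\infty)=\Pi(\mu)$. If the rate $\mu$ is guaranteed, the maximum principle gives $|\Xi\circ L|\le|\mathcal B|$. At infinity this reads $\gamma\le\Pi(\mu)$.

Conversely, suppose that $\gamma<\Pi(\mu)$. Define
$$L=\Xi^{-1}\big(\gamma\mathcal B/\Pi(\mu)\big),\qquad\kappa=L/G.$$
This $\kappa$ is real and rational. It is proper, because $L(\infty)=0$ and $G$ has a simple zero at infinity.

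For $\theta\in[1,\Theta]$, the function $1+\theta L$ has no zero in $\mathcal O_\mu$. Every zero of $X$ is a zero or pole of $\mathcal B$ or a zero of $E$, so it lies in the unit disc. Thus $XD(1+\theta L)$ has no zero in $|z|>1$, and $\theta\kappa$ is admissible. In $\mathcal O_\mu$, the free response of $u$ has at most simple poles at the $z_k$, and the factor $1/(1+\theta L)$ cancels them. So $\lambda\ge\mu$ for every $\theta$.

By (E.2), the threshold between these two cases is $2a^{3/2}/(3\pi\sqrt\epsilon)=\log(1/\gamma)$. This proves (a).

### E.4. Part (b)

Write $\Phi(x)=\operatorname{artanh}x+\operatorname{artanh}(x/\vartheta)$. Suppose that, along a sequence $n\to\infty$, controllers with memory $m=o(\sqrt n)$ guarantee the rate $\Lambda/n$. Put $x=e^{-\Lambda}$. We must show that $x\ge x_0/2$, so we may assume $x<\vartheta$.

For $0\le k\le m$ substitute $z=\exp((2\pi ik+\zeta)/n)$. By (A.1), $\xi^{-n}\to e^{-\zeta}$, locally uniformly in $\zeta$ and uniformly in $k$. Equation (8) gives
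$$\frac D{(z-\epsilon)^n}\to1+e^{-\zeta},\qquad\frac E{(z-\epsilon)^n}\to g(1)\,(1-\vartheta e^{-\zeta}).$$
By Hurwitz's theorem, each $k$ supplies a zero of $E$ near $\zeta=\log\vartheta$. At least one of these $m+1$ distinct points is not a zero of $X$, and $L$ vanishes there. Choose that $k$ for each $n$.

As functions of $\zeta$, the maps $\Xi\circ L$ are bounded by 1 on $\operatorname{Re}\zeta>-\Lambda$. A subsequential limit $\mathfrak f$ vanishes at every odd multiple of $\pi i$ and satisfies $\mathfrak f(\log\vartheta)=\gamma$.

Put $w=xe^{-\zeta}$. The function $(w+x)/(1+xw)$ has simple zeros exactly at the odd multiples of $\pi i$. It is bounded below away from them and has modulus 1 on the boundary of the half-plane. The Phragmén–Lindelöf principle gives $|\mathfrak f|\le|(w+x)/(1+xw)|$. At $\zeta=\log\vartheta$ this becomes
$$\Phi(x)\ge\operatorname{artanh}\gamma=\tfrac14\log\Theta=\tfrac12\Phi(x_0)\ge\Phi(x_0/2),$$
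where the last step uses convexity and $\Phi(0)=0$. Hence $x\ge x_0/2$, which is the upper bound.

For a constant gain $\kappa=t\kappa_*$, we have $\Gamma(1)=(1-t)/(1+t/\vartheta)$. So $|\Gamma(1)|\le x_0$ on the interval
$$\frac{1-x_0}{1+x_0/\vartheta}\le t\le\frac{1+x_0}{1-x_0/\vartheta},$$
whose endpoints have ratio $e^{2\Phi(x_0)}=\Theta$. If $\Theta$ is close to 1, then (D.4) shows that (D.1) applies to all these gains.

On $|z|=e^{-\Lambda/n}$, Eqs. (9) and (A.2) give $|F/A-1|\le x_0e^\Lambda+o(1)$, uniformly in $t$. By (R), every $\Lambda<\log(1/x_0)$ is guaranteed for large $n$. ∎
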